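# Randomized Algorithms for Stochastic Approximation under Multiplicative Disturbances of Arbitrary Sign

Claude

*Autonomous unpublished manuscript*

**Abstract**—A strongly convex function $f$ of $r$ variables with Lipschitz gradient is minimized from observations $y_n=w_nf(x_n)+v_n$. Both disturbances are bounded and independent of the current test perturbation. The time-averaged mean square of the gain $w_n$ is bounded away from zero, but its sign is unknown and may change at every instant. For functions of Hölder smoothness $\ell\ge2$ whose minimum point and minimum value lie in known bounded sets, the minimax mean-square error is shown to be of order $\min\{1,(r^2/n)^{(\ell-1)/(\ell+2)}\}$. For $\ell=2$, we also study nonlinear channels whose slope has arbitrary sign and a modulus between two positive constants. The order of the error is unchanged if the slope is Lipschitz, and is logarithmic if the slope is only Hölder.

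## 1. INTRODUCTION

An observation channel can spoil a signal by adding something to it or by multiplying it by something. Randomization deals with the first kind of damage almost completely. If the measurement point is displaced by a test perturbation that the opponent cannot foresee, the additive disturbance need not be centered, or even random [1, 2]. Granichin [1] also admits the second kind,

$$y_n=w_nf(x_n)+v_n, \tag{1}$$

but the two disturbances enter on unequal terms. The sequence $v_n$ is "almost arbitrary." The gains $w_n$ are identically distributed, and their mean must be positive for the mean risk to have the same minimum point as $f$.

We ask whether the opponent may be given the gain as well, *including its sign*. Examples are a sensor whose polarity can reverse and a fading channel without a phase reference.

The usual remedies fail here. If the $w_n$ are independent random signs and $v_n=0$, the estimates of the unprojected algorithms of [1] form a martingale, so their mean never moves. Minimizing $y_n^2$ does not help either. For $v_n=-w_nt_0$ we get $y_n^2=(f(x_n)-t_0)^2$. If $t_0>\min f$, this is minimal on a level surface of the opponent's choice, and the desired point is a local maximum. Nor can the channel be calibrated beforehand, since the opponent can change it afterwards.

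Our approach is to interleave measurements near several points in random order. All these points are then seen through the same averaged characteristic. After a suitable transformation of the observations, this characteristic has at most one fold, and the convexity of $f$ tells the fold from the minimum.

Simultaneous perturbation algorithms originate in [2–4]. For $w_n\equiv1$ and smoothness $\ell$, the optimal error is of order $(r^2/n)^{(\ell-1)/\ell}$. The exponent was found in [3], the upper bound with this dependence on $r$ was proved in [5], and matching lower bounds were obtained in [6, 7]. Line searches based on noisy comparisons are studied in [8], but a comparison is assumed to favor the correct answer. An unknown sign of the control gain is a classical subject of adaptive control [9, 10]. There the sign is lost in the actuator, and the output is measured faithfully. We know of no earlier result on minimization when the sign is lost in the observations in an arbitrary way.

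Several of our tools are borrowed. The gradient estimate is that of [3, 5, 11], applied to transformed observations. The lower bounds use dense families of perturbed quadratics, in the spirit of [6, 12]. One of them also uses the familiar degeneracy of a mixture whose components merge [13].

In this paper, we show that an arbitrary sign replaces the exponent $(\ell-1)/\ell$ by $(\ell-1)/(\ell+2)$ and leaves the factor $r^2$ intact. We then determine, on the Hölder scale, how smooth a nonlinear channel must be for a power rate to survive.

## 2. STATEMENT OF THE PROBLEM AND ASSUMPTIONS

At each instant $n$, the experimenter chooses $x_n\in\mathbb R^r$ using past observations and random variables of his own. He then observes

$$y_n=\varphi_n(f(x_n)).$$

The function $\varphi_n$ is chosen, possibly at random, by an opponent who knows $f$, the algorithm, and the entire past. Let $\mathcal F_n$ be the $\sigma$-algebra of all events up to instant $n$. The only independence requirement is that the random variables drawn by the experimenter at instant $n$ be independent of $(\mathcal F_{n-1},\varphi_n)$.

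For real $\ell\ge2$, put $k=\lceil\ell\rceil-1$. The class $\mathbb F_\ell$ is defined by three conditions.

**A.1** The function $f$ is strongly convex with constant $\mu>0$, and $\nabla f$ is Lipschitz with constant $A>\mu$.

**A.2** Its minimum point $\theta^*$ and minimum value $f^*$ satisfy $\|\theta^*\|\le1$ and $|f^*|\le1$.

**A.3** If $\ell>2$, then $\|\nabla^kf(x)-\nabla^kf(x')\|\le L\|x-x'\|^{\ell-k}$ in the operator norm of $k$-linear forms, where $L>0$.

We consider two classes of disturbances. Fix $0<\rho<W$, $\sigma>0$, $H>0$, an integer $m_0\ge1$, and $\gamma\in[0,1]$.

**M** (multiplicative disturbances). Here $\varphi_n(t)=w_nt+v_n$ with $|w_n|\le W$ and $|v_n|\le\sigma$, and almost surely

$$\sum_{i=n+1}^{n+m}\mathrm E\{w_i^2\mid\mathcal F_{i-1}\}\ge\rho^2m\qquad\text{for all } n\ge0,\ m\ge m_0 .$$

**N$_\gamma$** (nonlinear channels). Here $\varphi_n$ is continuously differentiable, and

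$$|\varphi_n(0)|\le\sigma,\qquad \rho\le|\varphi_n'|\le W,\qquad |\varphi_n'(t)-\varphi_n'(t')|\le H|t-t'|^\gamma\quad(t\ne t').$$

For a disturbance class $\mathrm D$, define

$$R_n(\ell,\mathrm D)=\inf\sup\mathrm E\|\widehat\theta-\theta^*\|^2 .$$

The infimum is over all algorithms that use at most $n$ observations. The supremum is over $f\in\mathbb F_\ell$ and disturbances in $\mathrm D$.

The parameters of the classes are known to the experimenter. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on these parameters, and never on $r$ or $n$. We write $\kappa=A/\mu$, and $e_1,e_2,\dots$ for the coordinate vectors. Under condition M we put $\gamma=1$.

## 3. TEST PERTURBATION AND ALGORITHMS

Measurements are made in *series*. A series is specified by centers $z_1,\dots,z_J$, a radius $\beta$, a length $m\ge m_0$, a kernel $K$, and a function $\Phi$. At each instant we draw three independent uniformly distributed variables: an index $j_n\in\{1,\dots,J\}$, a number $\tau_n\in[-1,1]$, and a vector $\Delta_n$ on the unit sphere. We put

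$$x_n=z_{j_n}+\beta\tau_n\Delta_n,\qquad \widehat G_j=\frac{Jr}{m\beta}\sum_{n:\,j_n=j}K(\tau_n)\Delta_n\Phi(y_n). \tag{2}$$

Under condition M we take $\Phi(y)=y^2$.

The *characteristic* of the series is the random function

$$q(t)=\frac1m\sum_n\mathrm E\{\Phi(\varphi_n(t))\mid\mathcal F_{n-1}\},$$

where the sum runs over the series. Let $g=q\circ f$. By Lemma 1 of the Appendix, $\widehat G_j$ is close to

$$G_j=G_j(f,q)=\mathrm E_{\tau,U}\{\tau K(\tau)\nabla g(z_j+\beta\tau U)\}. \tag{3}$$

Here the averaging is only over independent $\tau$ and $U$, uniform on $[-1,1]$ and on the unit ball. Under condition M,

$$q'(t)=2a(t-t_0),\qquad \rho^2\le a\le W^2. \tag{4}$$

The numbers $a$ and $t_0$ are unknown and vary from series to series, but they are common to all centers of one series.

**Algorithm 1 (search by a sign pattern).** Take $K(\tau)=3\tau$, $\widehat\theta_0=0$, and

$$M=\lceil34\kappa^{3/2}\rceil,\quad \nu=\sqrt{1-\tfrac1{32\kappa}},\quad b_i=\sqrt\kappa\,\nu^i,\quad \delta_i=\frac{2b_i}M,\quad h_i=\frac{\mu\delta_i^2}8,\quad\beta_i=\frac{h_i}{8Ab_i}.$$

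Step $i$ consists of two series of radius $\beta_i$ and length $m_i$.

1. Use the five centers $\widehat\theta_i+j\delta_ie_1$, $|j|\le2$. Let $d$ be a unit eigenvector for the largest eigenvalue of $\sum_j\widehat G_j\widehat G_j^{\mathrm T}/\|\widehat G_j\|^2$, zero vectors being omitted.
2. Use the centers $\widehat\theta_i+j\delta_id$, $|j|\le M$. Let $\varepsilon_j=1$ if $\langle\widehat G_j,d\rangle\ge0$, and $\varepsilon_j=-1$ otherwise.
3. If $\varepsilon_j>\varepsilon_{j+1}$ for some $j$, take the first such $j$. Otherwise take the last $j$ with $\varepsilon_j=-1$, or $j=-M$ if there is none. Put $\widehat\theta_{i+1}=\widehat\theta_i+j\delta_id$.

The reason for this rule is that, along a line, the derivative of $g$ passes from minus to plus at every crossing of the fold. It can pass from plus to minus only at the minimum of $f$.

The other two algorithms are intended for $\ell>2$ and condition M. They refine a preliminary estimate $\bar\theta$ supplied by Algorithm 1. They use a fixed radius $\beta=b\le1$ and a polynomial kernel with

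$$\mathrm E\,\tau K(\tau)=1,\qquad \mathrm E\,\tau^iK(\tau)=0\quad(2\le i\le2k).$$

**Algorithm 2 (refinement for $r\ge2$).** Start from $\widehat\theta_0=\bar\theta$. At step $i$, for each $e\in\{e_1,e_2\}$, run a series with centers $\widehat\theta_i+s_je$, where $s_j=jb$ and $1\le j\le k+1$. Discard an index with the smallest $|\langle\widehat G_j,e\rangle|$. With sums and products over the $k$ remaining indices, put

$$\widehat U_e=\sum_js_j\Big(\prod_{l\ne j}\frac{s_l}{s_l-s_j}\Big)\frac{\widehat G_j}{\langle\widehat G_j,e\rangle},\qquad \widehat\theta_{i+1}=\mathcal P_\Theta\big(\widehat\theta_i-\alpha(\widehat U_{e_1}+\widehat U_{e_2})\big). \tag{5}$$

Here $\alpha>0$ is a small constant, and $\mathcal P_\Theta$ is the projection onto the ball $\Theta$ of radius $b/(4\kappa)$ about $\bar\theta$. A fraction with zero denominator is taken to be zero.

The unknown factor $q'(f)$ cancels in the ratio $\nabla g/\langle\nabla g,e\rangle$. Along the line, this ratio has at most one pole, located at the minimum of $f$ on the line. The sum in (5) estimates the residue there, up to a positive factor.

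**Algorithm 3 (refinement for $r=1$).** Run one series with $2k$ equally spaced centers in $[\bar\theta-b,\bar\theta+b]$. Consider the pairs $(\tilde f,\tilde q)$ in which $\tilde q$ has the form (4), and $\tilde f$ satisfies A.1 and A.3 and has its minimum in this interval. Choose a pair that minimizes $\max_j|\widehat G_j-G_j(\tilde f,\tilde q)|$ to within $b^{\ell+1}$, and return the minimum point of $\tilde f$. A countable set of pairs suffices, so the choice can be made measurably.

The numbers of steps and the lengths of the series are specified in the Appendix.

## 4. OPTIMAL RATE OF MEAN-SQUARE CONVERGENCE

**Theorem 1.** *Let $\ell\ge2$. For the function class A.1–A.3, the disturbance class* M, *and all $r,n\ge1$,*

$$c\min\Big\{1,\Big(\frac{r^2}n\Big)^{\frac{\ell-1}{\ell+2}}\Big\}\le R_n(\ell,\mathrm M)\le C\min\Big\{1,\Big(\frac{r^2}n\Big)^{\frac{\ell-1}{\ell+2}}\Big\}.$$

*The upper bound is attained by Algorithm 1, followed for $\ell>2$ by Algorithm 2 or 3. The lower bound holds already for independent identically distributed pairs $(w_n,v_n)$ with a known distribution.*

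The proof is deferred to the Appendix.

For $\ell=2$ the error is of order $(r^2/n)^{1/4}$, the square root of the error for unit gain. The loss in the exponent tends to zero as $\ell$ grows. An opponent who adapts to the entire past is no more harmful, in order of magnitude, than one who tosses a coin for the sign.

The horizon need not be known. Restart the procedure with budgets $1,2,4,\dots$ and keep the last completed estimate. The rate is preserved. Since the mean-square errors of the successive outputs are summable, the estimates also converge to $\theta^*$ with probability 1.

## 5. NONLINEAR OBSERVATION CHANNELS

Under condition N$_\gamma$, each $\varphi_n$ is increasing or decreasing at the opponent's discretion, and its square need not be convex. At step $i$ of Algorithm 1 we therefore take

$$\Phi(y)=e^{\lambda y},\qquad\lambda=2H\rho^{-2}h_i^{\gamma-1}. \tag{6}$$

**Theorem 2.** *Consider the function class A.1, A.2, and let $r,n\ge1$. For $\gamma=1$,*

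$$c\min\{1,(r^2/n)^{1/4}\}\le R_n(2,\mathrm N_1)\le C\min\{1,(r^2/n)^{1/4}\}.$$

*For $0\le\gamma<1$,*

$$c\,\big[\ln(2+n/r^2)\big]^{-\frac1{1-\gamma}}\le R_n(2,\mathrm N_\gamma)\le C\,\big[\ln(2+n/r^2)\big]^{-\frac1{1-\gamma}}.$$

*The upper bounds are attained by Algorithm 1 with the function* (6).

Thus an unknown nonlinearity with Lipschitz slope does not change the order of the error. For every $\gamma<1$, minimization remains possible, but no power rate holds uniformly over the class. The opponent can then mix increasing and decreasing channels so that, near the minimum, the law of an observation depends on $f(x)$ only in its exponentially small tails. The channel used in this lower bound depends on $n/r^2$.

## 6. CONCLUSIONS

A test perturbation protects against multiplicative disturbances as well as additive ones. For a smooth strongly convex function, the observations need not even indicate which of two values is the larger. The bounds obtained are sharp in both the number of observations and the dimension. We have not optimized their dependence on the other parameters. Unlike [1], we require bounded disturbances, and we require strong convexity itself rather than an inequality relative to $\theta^*$. Nonlinear channels are treated only for $\ell=2$.

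## APPENDIX

The steps of Algorithm 1 have lengths at most $2b_i$, and the refinements work within distance $C$ of $\bar\theta$. Hence, whatever the observations, all balls used in the series lie in the set $\|x\|\le C$. On this set $|f|\le B$ for a constant $B$, so $|y_n|\le Y=\sigma+WB$. For a given series, put

$$Z=\max_{|y|\le Y}|\Phi(y)|,\qquad \eta=\max_j\|\widehat G_j-G_j\|.$$

**Lemma 1.** *Conditionally on the history before a series,*

$$\mathrm P\{\eta>u\}\le C\exp\Big(-\frac{c\,m\beta^2u^2}{r^2Z^2}\Big),\qquad \mathrm E\,\eta^2\le\frac{Cr^2Z^2}{m\beta^2}.$$

*Proof.* For a continuously differentiable $\psi$ and real $s$, the divergence theorem gives

$$r\,\mathrm E\{\Delta\,\psi(z+s\Delta)\}=s\,\mathrm E\nabla\psi(z+sU).$$

The triple $(j_n,\tau_n,\Delta_n)$ is independent of $(\mathcal F_{n-1},\varphi_n)$. Therefore the conditional expectations of the $m$ contributions to $\widehat G_j$ add up to $G_j$. Thus $\widehat G_j-G_j$ is a sum of $m$ martingale differences, each of norm at most $CrZ/(m\beta)$.

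By [14, Theorem 3.5], a sum of $m$ martingale differences in a Hilbert space, each of norm at most $D$, exceeds $u$ in norm with probability at most $2\exp(-u^2/(2mD^2))$. Since $J\le C$, the first bound follows. Integrating it gives the second. ∎

**Lemma 2.** *Consider a series of Algorithm 1 and write $h=h_i$. There is a nonrandom $\omega>0$ with $Z/\omega\le Ch^{-1}\exp(Ch^{\gamma-1})$ and a random $t_1\in(-\infty,\infty]$ such that, on $[-B,B]$,*

$$q'(t)\le-\omega\quad\text{for }t<t_1,\qquad q'(t)\ge\omega\quad\text{for }t>t_1+h .$$

*Proof.* It suffices to show that

$$q'(t')-q'(t)\ge2\omega\qquad\text{whenever }t'-t\ge h. \tag{7}$$

We can then take $t_1=\inf\{t\in[-B,B]:q'(t)>-\omega\}$. Under M, inequality (7) holds with $\omega=\rho^2h$ by (4), and $Z=Y^2$.

Under N$_\gamma$, let $\psi=e^{\lambda\varphi_n}$ and $u=t'-t\ge h$. If $\varphi_n$ increases, then (6) gives

$$\ln\psi'(t')-\ln\psi'(t)\ge\lambda\rho u-Hu^\gamma/\rho\ge\lambda\rho h/2 .$$

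If $\varphi_n$ decreases, the same bound holds for $\ln|\psi'(t)|-\ln|\psi'(t')|$. Since $|\psi'|\ge\lambda\rho e^{-\lambda Y}$, in both cases

$$\psi'(t')-\psi'(t)\ge\tfrac12\lambda^2\rho^2he^{-\lambda Y}=:2\omega .$$

Averaging gives (7). The bound on $Z/\omega$ follows from $Z=e^{\lambda Y}$ and $\lambda\ge c$. ∎

**Lemma 3.** *Let $b,p\in(0,1]$. With at most $Cr^2b^{-8}\exp(Cb^{2\gamma-2})(1+\ln(1/p))$ observations, Algorithm 1 gives an estimate $\bar\theta$ such that*

$$\mathrm E\|\bar\theta-\theta^*\|^2\le Cb^2,\qquad\mathrm P\{\|\bar\theta-\theta^*\|>b\}\le Cp .$$

*Proof.* Call step $i$ *successful* if $\eta\le\omega A\beta_i$ in both of its series. We first show that a successful step carries the inequality

$$f(\widehat\theta_i)-f^*\le\mu b_i^2/2 \tag{8}$$

from $i$ to $i+1$. For $i=0$ it holds by A.1 and A.2. We drop the index from $\delta_i,h_i,\beta_i$ and write $\theta=\widehat\theta_i$. Note that $\delta\le b_i/(17\kappa^{3/2})$.

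By (8), $\|\theta-\theta^*\|\le b_i$, so all balls of the step lie within $4b_i$ of $\theta^*$. On each ball, $f$ differs from its value at the center by at most $4Ab_i\beta=h/2$. In a given series, call a center $z$ *low* if $f(z)<t_1-h/2$, *high* if $f(z)>t_1+3h/2$, and *exceptional* otherwise. The values at exceptional centers lie in an interval of length $\mu\delta^2/4$.

The weight $\tau K(\tau)=3\tau^2$ in (3) is nonnegative and has mean 1. Hence, by Lemma 2, every nonexceptional center satisfies

$$\widehat G_j=\omega_j(\nabla f(z_j)+u_j),\qquad|\omega_j|\ge\omega,\qquad\|u_j\|\le2A\beta\le\mu\delta/32 . \tag{9}$$

Here $\omega_j$ is the weighted mean of $q'(f)$ over the ball. It is negative at low centers and positive at high ones.

*The direction.* Among any three of the five centers, strong convexity puts the value at the middle one at least $\mu\delta^2/2$ below the larger of the other two. So at most two centers are exceptional.

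Suppose that $\|\nabla f(\theta)\|\ge12A\delta$, and let $d^*=\nabla f(\theta)/\|\nabla f(\theta)\|$. At three nonexceptional centers, $\|\widehat G_j/\omega_j-\nabla f(\theta)\|\le3A\delta$. The sine of the angle between each of these $\widehat G_j$ and $d^*$ is therefore at most $1/4$. The quadratic form defining $d$ is then at least $45/16$ at $d^*$, and at most $2+3(|\langle d,d^*\rangle|+1/4)^2$ at $d$. Consequently $|\langle d,d^*\rangle|\ge1/4$.

Let $F(s)=f(\theta+sd)$ have minimum point $s^*$. Since $\|\nabla f\|^2\ge2\mu(f-f^*)$,

$$F(s^*)\le f(\theta)-\frac{\|\nabla f(\theta)\|^2}{32A}\le f(\theta)-\frac{f(\theta)-f^*}{16\kappa}.$$

If instead $\|\nabla f(\theta)\|<12A\delta$, then $f(\theta)-f^*\le72\mu\kappa^2\delta^2\le\mu b_i^2/4$. In both cases

$$F(s^*)-f^*\le\Big(1-\frac1{16\kappa}\Big)\frac{\mu b_i^2}2 . \tag{10}$$

*The line search.* Strong convexity and (8) give $|s^*|\le b_i$. Call a node $s_j=j\delta$ *right* if $s_j\ge s^*+\delta/2$, and *left* if $s_j\le s^*-\delta/2$. At such nodes $|F'|\ge\mu\delta/2$. By (9), $\varepsilon_j=1$ at high right and low left nodes, while $\varepsilon_j=-1$ at low right and high left nodes.

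The values of $F$ at consecutive nodes on one side differ by at least $\mu\delta^2/2$. Each side thus contains at most one exceptional node, and it separates the low nodes from the high ones. Whatever the sign at that node, $\varepsilon_j$ is nondecreasing in $j$ on each side. Hence $\varepsilon_j>\varepsilon_{j+1}$ implies $|s_j-s^*|\le3\delta/2$.

Now let the whole sequence be nondecreasing, and let $j$ be the chosen index. Suppose that $s_j-s^*>2\sqrt\kappa\,\delta$. Then $\varepsilon_j=-1$, so this right node is not high, and

$$t_1+3h/2\ge F(s_j)\ge F(s^*)+2A\delta^2.$$

At the left node nearest to $s^*$ we then have $F\le F(s^*)+9A\delta^2/8<t_1-h/2$. That node is low and has sign $+1$, which contradicts monotonicity. Symmetrically, if $s^*-s_{j+1}>2\sqrt\kappa\,\delta$, then $\varepsilon_{j+1}=1$ forces the nearest right node to be low. Its sign is $-1$, again a contradiction.

In all cases $|s_j-s^*|\le3\sqrt\kappa\,\delta$, and so

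$$F(s_j)-F(s^*)\le\frac92A\kappa\delta^2\le\frac1{32\kappa}\cdot\frac{\mu b_i^2}2 .$$

Together with (10), this proves (8) for $i+1$.

*The number of observations.* Let $N$ be the first index with $b_N\le b$. Put $\bar\theta=\widehat\theta_N$ and

$$m_i=\big\lceil C_1r^2b_i^{-8}\exp(C_1b_i^{2\gamma-2})\,(N-i+\ln(1/p))\big\rceil,\qquad0\le i<N .$$

Since the $b_i$ decrease geometrically, the total length is as stated. The numbers $h_i$ and $\beta_i$ are constant multiples of $b_i^2$ and $b_i$. By Lemmas 1 and 2, for large $C_1$ step $i$ fails with probability at most $p\nu^{3(N-i)}$. Summing gives the probability bound.

If the first failure occurs at step $i$, then $\|\bar\theta-\theta^*\|\le b_i+2\sum_{l\ge i}b_l\le Cb_i$. Therefore

$$\mathrm E\|\bar\theta-\theta^*\|^2\le b^2+C\sum_{i<N}b_i^2\nu^{3(N-i)}\le Cb^2 .\qquad∎$$

**Lemma 4.** *Let $\ell>2$ and $b\le1$, let condition* M *hold, and suppose that $\|\bar\theta-\theta^*\|\le b/(4\kappa)$. With at most $Cr^2b^{-2\ell-4}$ observations, Algorithm 2 (for $r\ge2$) or Algorithm 3 (for $r=1$) has conditional mean-square error at most $Cb^{2\ell-2}$.*

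*Proof.* For a series with characteristic (4), put

$$\Omega=|f^*-t_0|+b^2,\qquad\xi=b^{\ell-1}+\eta/b^2 .$$

By Lemma 1,

$$(\mathrm E\,\xi^2)^{1/2}\le b^{\ell-1}+Crb^{-3}m^{-1/2}. \tag{11}$$

All centers lie within $Cb$ of $\theta^*$. Let $T$ be the Taylor polynomial of $f$ of degree $k$ at $z_j$. On the ball of radius $b$ about $z_j$,

$$\nabla g-\nabla(q\circ T)=2a\big[(f-t_0)\nabla(f-T)+(f-T)\nabla T\big],$$

and by A.3 this has norm at most $C\Omega b^{\ell-1}$. The kernel in (3) reproduces the polynomial $\nabla(q\circ T)$, whose degree is at most $2k-1$. Hence

$$\|G_j-\nabla g(z_j)\|\le C\Omega b^{\ell-1},\qquad\|\widehat G_j-\nabla g(z_j)\|\le C\Omega\xi . \tag{12}$$

*The case $r\ge2$.* Fix $\theta=\widehat\theta_i\in\Theta$ and $e$. Let $V(s)=\nabla f(\theta+se)$ and $F(s)=f(\theta+se)$, and let $s^*$ minimize $F$. Since $\|\theta-\theta^*\|\le b/(2\kappa)$, we have $|s^*|\le b/2$. Hence $F'(s_j)\ge\mu b/2$ and $\|V(s_j)\|\le Cb$.

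The values $F(s_j)$ are at least $\mu b^2/2$ apart, so all but at most one satisfy $|F(s_j)-t_0|\ge\mu b^2/4$. For these indices $|F(s_j)-t_0|\ge c\Omega$, and thus $|\langle\nabla g(z_j),e\rangle|\ge c\Omega b$.

Assume for the moment that $\xi\le c_1b$ with $c_1$ small. By (12), at most one index has $|\langle\widehat G_j,e\rangle|<c\Omega b/2$, and such an index is discarded. Since $\nabla g(z_j)$ is a multiple of $V(s_j)$, every remaining index satisfies

$$\Big\|\frac{\widehat G_j}{\langle\widehat G_j,e\rangle}-\frac{V(s_j)}{F'(s_j)}\Big\|\le\Big(1+\frac{\|V(s_j)\|}{F'(s_j)}\Big)\frac{\|\widehat G_j-\nabla g(z_j)\|}{|\langle\widehat G_j,e\rangle|}\le\frac{C\xi}b . \tag{13}$$

Next, the derivatives $V',\dots,V^{(k-1)}$ are bounded by $C$. Indeed, $\|V'\|\le A$ on the whole line. By A.3, the Taylor polynomial of $V'$ of degree $k-2$ at any point is bounded by $A+L$ within unit distance of that point, and so its coefficients are bounded.

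Put

$$Q(s)=\int_0^1V'(s^*+u(s-s^*))\,du,\qquad Q_e=\langle Q,e\rangle\in[\mu,A].$$

Then

$$(s-s^*)\frac{V(s)}{F'(s)}=\frac{V(s^*)}{Q_e(s)}+(s-s^*)\frac{Q(s)}{Q_e(s)}. \tag{14}$$

The functions $1/Q_e$ and $Q/Q_e$ have Hölder norms of order $\ell-2$ at most $C$, and $\|V(s^*)\|\le Cb$. Replace these two functions by their Taylor polynomials of degree $k-2$ at $s^*$. We obtain a vector polynomial $P$ of degree at most $k-1$. It differs from (14) by at most $Cb^{\ell-1}$ at the nodes, and $P(s^*)=V(s^*)/F''(s^*)$. Lagrange's formula on the $k$ remaining nodes gives

$$\sum_js_j\Big(\prod_{l\ne j}\frac{s_l}{s_l-s_j}\Big)\frac{P(s_j)}{s_j-s^*}=P(s^*)\prod_l\frac{s_l}{s_l-s^*}.$$

Write $x_e=\theta+s^*e$. Combining the last identity with (13), we get

$$\|\widehat U_e-a_e\nabla f(x_e)\|\le C\xi,\qquad (2/3)^k/A\le a_e\le2^k/\mu .$$

Since $\nabla f(x_e)$ is orthogonal to $e$,

$$\langle\nabla f(x_e),\theta-\theta^*\rangle=\langle\nabla f(x_e),x_e-\theta^*\rangle\ge\mu\big(\|\theta-\theta^*\|^2-\langle\theta-\theta^*,e\rangle^2\big)\ge0 .$$

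Also $f(x_e)\le f(\theta)$, whence $\|\nabla f(x_e)\|\le A\sqrt\kappa\,\|\theta-\theta^*\|$. The vector $D=\sum_{e\in\{e_1,e_2\}}a_e\nabla f(x_e)$ therefore satisfies

$$\langle D,\theta-\theta^*\rangle\ge c\|\theta-\theta^*\|^2,\qquad\|D\|\le C\|\theta-\theta^*\|.$$

Projection onto $\Theta$ does not increase the distance to $\theta^*$. So for a small constant $\alpha$ there is a constant $\nu_1\in(0,1)$ such that

$$\|\widehat\theta_{i+1}-\theta^*\|\le\nu_1\|\widehat\theta_i-\theta^*\|+C\xi_i, \tag{15}$$

where $\xi_i$ is the larger value of $\xi$ in the two series. Inequality (15) also holds when $\xi_i>c_1b$, because its left side never exceeds $b$.

Let $N$ be the least integer with $\nu_1^N\le b^{\ell-2}$, and take

$$m_i=m_0+\lceil r^2b^{-2\ell-4}\nu_1^{N-i}\rceil,\qquad 0\le i<N.$$

The total length is at most $Cr^2b^{-2\ell-4}$. By (11), (15), and Minkowski's inequality,

$$\big(\mathrm E\|\widehat\theta_N-\theta^*\|^2\big)^{1/2}\le\nu_1^Nb+Cb^{\ell-1}\sum_{i<N}\nu_1^{(N-i)/2}\le Cb^{\ell-1}.$$

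*The case $r=1$.* Take $m=m_0+\lceil b^{-2\ell-4}\rceil$. The true pair is among the candidates, so

$$|G_j(f,q)-G_j(\tilde f,\tilde q)|\le2\eta+b^{\ell+1}.$$

On $[-1,1]$ define

$$P(u)=\sqrt a\,b^{-2}\big(f(\bar\theta+bu)-t_0\big),$$

so that $g'(\bar\theta+bu)=b^3(P^2)'(u)$. Define $\tilde P$ from the fitted pair in the same way. Both functions have second derivatives in $[\rho\mu,WA]$, and their minimum points $u^*,\tilde u^*$ lie in $[-1,1]$. Let $\|\cdot\|_\infty$ be the norm on this interval, and let $X=1+\max\{\|P\|_\infty,\|\tilde P\|_\infty\}$. The first bound in (12), applied to both pairs, gives

$$|(P^2-\tilde P^2)'|\le CX\xi/b \tag{16}$$

at the $2k$ nodes.

Let $T,\tilde T$ be the Taylor polynomials of $P,\tilde P$ of degree $k$ at zero. They approximate $P,\tilde P$ and their first derivatives to within $Cb^{\ell-2}\le C\xi/b$. The polynomial $(T^2-\tilde T^2)'$ has degree at most $2k-1$. By interpolation, (16) holds on all of $[-1,1]$, both for $P,\tilde P$ and for $T,\tilde T$.

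By symmetry, we may assume $\|P\|_\infty\ge\|\tilde P\|_\infty$. The oscillation of $P$ is at most $2WA$. If $\|P\|_\infty\ge4WA$, then $|P|\ge cX$ everywhere. Evaluating (16) at $\tilde u^*$, where $\tilde P'=0$, gives $|P'(\tilde u^*)|\le C\xi/b$.

Otherwise $X\le C$, and $S=T+\tilde T$ belongs to a fixed compact set of polynomials with $S''(0)\ge2\rho\mu$. For nonconstant $S$, the linear map $D\mapsto(DS)'$ is injective on polynomials of degree at most $k$. By compactness, $\|D'\|_\infty\le C\|(DS)'\|_\infty$ uniformly in $S$. Taking $D=T-\tilde T$ again gives $|P'(\tilde u^*)|\le C\xi/b$.

In both cases strong convexity yields $b|u^*-\tilde u^*|\le C\xi$, and (11) completes the proof. ∎

For the lower bounds, put $\mu_0=(\mu+A)/2$. Fix an infinitely differentiable function $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$.

**Lemma 5.** *Let $b\in(0,1]$, and let the $\varphi_n$ be independent copies of a random function $\varphi$. Suppose that for $|t|\le\mu_0b^2$ the variable $\varphi(t)$ has a density $p(y\mid t)$ which is continuously differentiable and vanishes for $y$ outside a bounded interval. Suppose also that $\int(\partial_tp)^2/p\,dy\le I$ for these $t$. Then every algorithm using $n$ observations satisfies*

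$$\sup_{f\in\mathbb F_\ell}\mathrm E\|\widehat\theta-\theta^*\|^2\ge\frac c{nIb^2/r^2+b^{2-2\ell}} .$$

*Proof.* Put $\epsilon=c_0b^{\ell-1}$ with $c_0<1/2$. For $\|\theta\|\le\epsilon$, let

$$f_\theta(x)=\frac{\mu_0}2\|x\|^2-\mu_0\,\chi(\|x\|^2/b^2)\langle\theta,x\rangle .$$

For $j\le k+1$, the $j$th derivative of the second term has operator norm at most $C\epsilon b^{1-j}$, whatever the dimension. Its Hessian and its Hölder seminorm of order $\ell$ are thus at most $Cc_0$. For small $c_0$ we have $f_\theta\in\mathbb F_\ell$, with minimum point $\theta$. Outside the ball $\|x\|\le b$, the function does not depend on $\theta$. Inside this ball, $|f_\theta|<\mu_0b^2$ and $\|\nabla_\theta f_\theta\|\le\mu_0b$.

We use the van Trees inequality [15] in the following form. Let the likelihood $\mathcal L$ be continuously differentiable in $\theta$, with a centered score. Let the prior density $\Pi$ on a cube be continuously differentiable and vanish on the boundary. Then

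$$\mathrm E\|\widehat\theta-\theta\|^2\ge\frac{r^2}{\mathrm E\|\nabla_\theta\ln\mathcal L\|^2+\mathrm E\|\nabla\ln\Pi\|^2}.$$

Give the coordinates of $\theta$ independent densities $u^{-1}\cos^2(\pi s/(2u))$ on $[-u,u]$, where $u=\epsilon/\sqrt r$. The second term of the denominator equals $\pi^2r^2/\epsilon^2$.

Condition on the experimenter's random variables. The likelihood depends on $\theta$ only through the factors $p(y_i\mid f_\theta(x_i))$ with $\|x_i\|\le b$. Their scores are martingale differences, so the first term is at most $nI\mu_0^2b^2$. ∎

**Proof of Theorem 1.** *Upper bound.* We claim that for every $b\le1$, an error at most $Cb^{2\ell-2}$ is attained with at most $C_2r^2b^{-2\ell-4}$ observations. For $\ell=2$, this is Lemma 3 with $p=1$.

For $\ell>2$, apply Lemma 3 with accuracy $b/(4\kappa)$ and $p=b^{2\ell-2}$. The cost is

$$Cr^2b^{-8}(1+\ln(1/b))\le Cr^2b^{-2\ell-4}.$$

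Then apply Lemma 4. Its hypothesis fails with probability at most $Cb^{2\ell-2}$, and in that event the error is still at most $C$. This proves the claim.

If $n\ge C_2r^2$, take $b=(C_2r^2/n)^{1/(2\ell+4)}$. Otherwise return the initial estimate $0$.

*Lower bound.* Let $w_n=\pm\rho$ with equal probabilities. Let $v_n$ have density $p_0(v)$ proportional to $(\sigma^2-v^2)_+^4$, all these variables being independent. Then

$$p(y\mid t)=\tfrac12\big[p_0(y-\rho t)+p_0(y+\rho t)\big],\qquad(p_0'')^2\le Cp_0 .$$

Let $\rho|t|\le\sigma/4$, and consider the interval with endpoints $y\pm\rho t$. If it does not contain zero, the maximum of $p_0$ over it is attained at an endpoint. If it contains zero, both endpoint values are at least $(3/4)^4p_0(0)$. In either case the maximum is at most $Cp(y\mid t)$.

The mean value theorem now gives $(\partial_tp)^2\le Ct^2p$. So Lemma 5 applies with $I=Cb^4$ whenever $\rho\mu_0b^2\le\sigma/4$. Take

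$$b=c\min\{1,(r^2/n)^{1/(2\ell+4)}\}$$

with a small $c$. The resulting lower bound is $cb^{2\ell-2}$, as required. ∎

**Proof of Theorem 2.** *Upper bounds.* Apply Lemma 3 with $p=1$. For $\gamma=1$ take $b^2=C(r^2/n)^{1/4}$. For $\gamma<1$ take $b^2=C[\ln(2+n/r^2)]^{-1/(1-\gamma)}$. If $C$ is large and $b\le1$, the cost is at most $n$. If $b>1$, return the initial estimate $0$.

*Lower bounds.* The channel used in Theorem 1 belongs to N$_1$, which settles the case $\gamma=1$.

Let $\gamma<1$ and $\Lambda(y)=1/(1+e^{-y})$. For $|u|\le1/2$, define $T(u,y)$ by

$$\Lambda(T(u,y))=\Lambda(y)-u\Lambda'(y). \tag{17}$$

Explicitly,

$$T(u,y)=y+\ln\big(1-u(1-\Lambda(y))\big)-\ln\big(1+u\Lambda(y)\big).$$

The first and second partial derivatives of $T$ are bounded, and at $u=0$ we have $T=y$ and $\partial_uT=-1$. Hence, for $|u|$ below an absolute constant, $T(u,\cdot)$ has an increasing inverse $S(u,\cdot)$ with

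$$S(0,y)=y,\qquad\partial_uS(0,y)=1,\qquad|\partial_u^2S|\le C .$$

Let $\delta=\mu_0b^2\le\min\{1,\mu_0,\sigma/(4W)\}$ and $\lambda=c_2\delta^{\gamma-1}$. Let $w=\pm(\rho+W)/2$ with equal probabilities. Independently, let $v$ have density

$$Q^{-1}\lambda\Lambda'(\lambda v)\,\chi^2(v^2/\sigma^2).$$

The normalizing constant satisfies $Q\ge c$, since $\lambda\ge c_2$. Define

$$\varphi(t)=\lambda^{-1}S(\lambda wt,\lambda v)\qquad(|t|\le\delta),$$

and continue $\varphi$ along its tangents outside this interval. Then $\varphi(0)=v\in[-\sigma,\sigma]$ and $|\varphi'-w|\le C\lambda\delta\le Cc_2$. Moreover,

$$|\varphi'(t)-\varphi'(t')|\le C\lambda\min\{|t-t'|,2\delta\}\le Cc_2|t-t'|^\gamma .$$

The constants $C$ in these bounds do not depend on $c_2$. Thus condition N$_\gamma$ holds for small $c_2$, which we now fix.

For $|t|\le\delta$, the equation $\varphi(t)=y$ means that $v=v_w(t,y):=\lambda^{-1}T(\lambda wt,\lambda y)$. Differentiating (17) in $y$, we find that the density of $\varphi(t)$ given $w$ is

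$$p_w(y\mid t)=Q^{-1}\lambda\big[\Lambda'(\lambda y)-\lambda wt\,\Lambda''(\lambda y)\big]\,\chi^2\big(v_w(t,y)^2/\sigma^2\big).$$

We have $|v_w-y|\le W\delta\le\sigma/4$. So for $|y|\le\sigma/4$ the last factor equals 1, and the terms containing $t$ cancel on averaging over $w$. Thus $\partial_tp(y\mid t)=0$ there.

For the remaining $y$, the bounds $|\Lambda''|\le\Lambda'$, $|\lambda wt|\le1/2$, and $|\partial_tv_w|\le C$ give

$$(\partial_tp_w)^2/p_w\le C(1+\lambda)^2\lambda\Lambda'(\lambda y).$$

By the Cauchy–Schwarz inequality, the same bound holds for the average density $p$. Integrating over $|y|>\sigma/4$, we obtain

$$\int\frac{(\partial_tp)^2}p\,dy\le C(1+\lambda)^2e^{-\lambda\sigma/4}\le Ce^{-\lambda\sigma/8}.$$

Finally, take $\delta=c_3[\ln(2+n/r^2)]^{-1/(1-\gamma)}$. For small $c_3$ the restrictions on $\delta$ hold, and $\lambda\sigma/8\ge\ln(2+n/r^2)$. Lemma 5 then applies with $\ell=2$ and $I=Cr^2/n$. It gives

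$$R_n(2,\mathrm N_\gamma)\ge\frac c{b^2+b^{-2}}\ge c\,\delta .\qquad∎$$
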